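\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\prob}{\mathbf P}
\newcommand{\esp}{\mathbf E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\rd}{\mathrm d}
\newcommand{\e}{\varepsilon}

\title{ON THE FLUCTUATIONS IN THE OCCUPANCY PROBLEM\\ FOR UNIFORMLY MIXING MARKOV CHAINS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study occupancy statistics of a sample generated by a hidden Markov chain on a countable state space, whose worst-case total variation mixing time $\tau$ is finite. The chain may be non-reversible, non-stationary, and inhomogeneous in time. For the number of distinct letters, we prove 1) that the Kolmogorov distance to the normal law is at most $C\tau/\sigma$, and 2) that Bernstein's inequality holds with variance term $\sigma^2$ and scale term $C\tau$. Here $\sigma$ is the true standard deviation and $C$ is an absolute constant. The first bound is optimal up to the value of $C$. With an explicit additional factor, both results hold for a class of statistics that contains the occupancy counts and the plug-in entropy. For homogeneous chains whose letter frequencies are regularly varying with index in $(0,1)$, we find the exact order of the normal approximation error for the number of distinct letters, and we show that the stationary missing mass is asymptotically normal.

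\medskip
\noindent\textbf{Keywords:} occupancy problem, Markov chain, regime switching, mixing time, Berry--Esseen bound, Bernstein inequality.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Consider a sample $X_1,\dots,X_n$ of letters from a finite or countable alphabet $A$. For $a\in A$, let
\[
V_a=\{t\le n: X_t=a\}\quad\text{and}\quad L_n(a)=|V_a|.
\]
The basic statistics of the occupancy problem are the number of distinct letters and the occupancy counts,
\[
R_n=\sum_{a\in A}\ind\{L_n(a)>0\}\quad\text{and}\quad K_{n,r}=\sum_{a\in A}\ind\{L_n(a)=r\},\quad r\ge1.
\]
Their theory is classical when the observations are independent and identically distributed (iid). Grabchak, Kelbert, and Paris (2018) took up the problem for dependent observations. They found bounds and asymptotics for the expected occupancy probabilities in a regime switching model, pointed out that their argument for finite chains does not reach general chains on infinite alphabets, and called for a study of more general processes.

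In this paper we describe the fluctuations of occupancy statistics for every hidden Markov chain on a countable state space with a finite mixing time $\tau$. If $\sigma^2=\operatorname{Var}R_n>0$, our main results give
\begin{equation}\label{eq:intro}
\begin{gathered}
\sup_x\left|\prob\left\{\frac{R_n-\esp R_n}{\sigma}\le x\right\}-\Phi(x)\right|\le\frac{C\tau}{\sigma},\\
\prob\{|R_n-\esp R_n|\ge t\}\le 2\exp\left(-\frac{t^2}{2(\sigma^2+C\tau t)}\right),
\end{gathered}
\end{equation}
where $C$ is an absolute constant. These are the Berry--Esseen and Bernstein inequalities that one would have for a sum of independent variables bounded by $\tau$. Nothing is assumed about the letter frequencies or about the growth of the variance, and the chain may change with $n$. In particular, the number of distinct letters is asymptotically normal as soon as its standard deviation is of larger order than the mixing time.

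\subsection{Related Work}

For iid samples, Karlin (1967) proved the central limit theorem for $R_n$ under regular variation, and Dutko (1989) showed that divergence of the variance suffices. Englund (1981) obtained the rate $C/\sigma$ for equally likely letters. Hwang and Janson (2008) proved a uniform local limit theorem for general frequencies, and Chen and R\"ollin (2010) gave normal approximations for other functions of the counts. Normal laws for Turing's formula are due to Esty (1983) and Zhang and Zhang (2009). Rates for entropy estimators, centered at the true entropy, are given by Yu and Miao (2026). Ben-Hamou, Boucheron, and Ohannessian (2017) proved Bernstein-type inequalities for $R_n$, $K_{n,r}$, and the missing mass. These use a proxy for the variance, as does the general inequality of Maurer (2019).

Much of this work relies on Poissonization or on negative association, and neither is available for a general Markov chain. There, the bounded differences inequality of Paulin (2015) controls $R_n$ on the scale $\sqrt{n\tau}$, which can be far larger than $\sigma$. Skorski (2020) and Pananjady, Muthukumar, and Thangaraj (2024) study concentration and estimation of the missing mass. Dey and Kim (2021) compute the asymptotic variance of $R_n$ for random walks on tori. For additive functionals of uniformly elliptic inhomogeneous chains, Dolgopyat and Hafouta (2023) obtain the rate $O(1/\sigma)$.

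The closest work is that of Houdr\'e and Kerchev (2020). They apply Stein's method to functions of a hidden Markov model with finitely many hidden states, and they discuss a variant of the regime switching occupancy problem. The bounds in their applications have constants that depend on the model and contain terms such as $n^{1/2}(\log n)^4/\sigma^2$. A bound of this form is useful only when the variance is large in terms of $n$, and on an infinite alphabet the variance may grow arbitrarily slowly.

\subsection{Model and Statistics}

Let $Z=(Z_t)_{t\ge1}$ be a Markov chain on a finite or countable set $\mathcal S$, with any initial distribution and with transition operator $Q_t$ at time $t$. We observe $X_t=\psi(Z_t)$ for some map $\psi:\mathcal S\to A$. Throughout, $\tau\ge1$ is an integer such that
\begin{equation}\label{eq:mix}
\|Q_t\cdots Q_{t+\tau-1}(x,\cdot)-Q_t\cdots Q_{t+\tau-1}(y,\cdot)\|_{\rm TV}\le\tfrac12
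\quad\text{for all } t\ge1,\ x,y\in\mathcal S.
\end{equation}
For a homogeneous chain, one can take the usual mixing time $t_{\rm mix}(1/4)$. For independent observations, $\tau=1$. Random emissions are covered by including the emitted letter in the state.

\begin{defi}\label{def:stat}
We call $F$ an occupancy statistic with constant $B>0$ if, up to an additive constant, $F=\sum_{a\in A}\phi_a(V_a)$, where each $\phi_a$ is a real function on the subsets of $\{1,\dots,n\}$ with $\phi_a(\emptyset)=0$ and
\begin{align}
|\phi_a(V\cup\{t\})-\phi_a(V)|&\le B,\label{eq:first}\\
|\phi_a(V\cup\{s,t\})-\phi_a(V\cup\{s\})-\phi_a(V\cup\{t\})+\phi_a(V)|&\le\frac{B}{1+|V\cap[1,t]|}.\label{eq:second}
\end{align}
Here $V$ is arbitrary, $s,t\notin V$, and $s<t$ in \eqref{eq:second}.
\end{defi}

When $\phi_a$ depends only on $k=|V|$, it suffices that its first differences are at most $B$ and its second differences at most $B/(1+k)$ in absolute value. The class includes the following statistics.
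\begin{itemize}
\item[1.] (Distinct letters) $R_n$, with $B=1$.
\item[2.] (Occupancy counts) $K_{n,r}$, with $B=2r$.
\item[3.] (Entropy) $n\hat H_n=n\log n-\sum_aL_n(a)\log L_n(a)$, where $\hat H_n$ is the plug-in entropy, with $B=2+\log n$.
\item[4.] (Additive functionals) $\sum_{t\le n}g_t(X_t)$, with $B=\sup_{t,a}|g_t(a)|$.
\end{itemize}
The class is closed under linear combinations, and an occupancy statistic of an initial segment of the sample is also one of the whole sample. Our results therefore apply to combinations of several counts at several times.

\subsection{Organization}

In Section \ref{sec:prelim} we write the chain as a function of independent random maps and state the key estimate, which is a Hardy-type inequality for second differences. Section \ref{sec:main} contains the two main theorems and a result on their sharpness. In Section \ref{sec:hom} we give explicit bounds for homogeneous chains and treat the stationary occupancy probabilities. Section \ref{sec:asymp} deals with regular variation and the regime switching model. The proofs are collected in Section \ref{sec:proofs}.

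\subsection{Notation}

The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line. A constant depending only on a parameter $r$ is written $C_r$. We set $x_+=\max\{x,0\}$ and $0/0=0$, and $\triangle$ is the symmetric difference. The relation $g(n)\asymp h(n)$ means that $g(n)/h(n)$ lies between two positive constants for large $n$. For a random variable $F$, we let $\|F\|_2=(\esp F^2)^{1/2}$ and $\sigma(F)=\|F-\esp F\|_2$. With $\Phi$ the standard normal distribution function, we let
\[
\kappa(F)=\sup_x\left|\prob\{F-\esp F\le x\sigma(F)\}-\Phi(x)\right|\le1 .
\]
Upper bounds on $\kappa$ with a zero denominator are read as $+\infty$. For a sequence $x$, we write $x_{\le i}=(x_1,\dots,x_i)$, and we define $x_{<i}$ and $x_{>i}$ similarly.

\section{Preliminaries}\label{sec:prelim}

Let $N=\lceil n/\tau\rceil$. For $1\le i\le N$, block $i$ consists of the times $(i-1)\tau+1,\dots,i\tau$. A sequence $\xi=(\xi_1,\dots,\xi_N)$ of maps $\xi_i:\mathcal S\to\mathcal S^\tau$ determines a path: block $i$ of the path is the value of $\xi_i$ at the last state of block $i-1$. For $i=1$ we evaluate the map at some fixed state.

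\begin{lem}\label{lem:maps}
There are independent random maps $\xi_1,\dots,\xi_N$, with laws $\mu_1,\dots,\mu_N$, such that their path has the law of $(Z_1,\dots,Z_{N\tau})$ and, for all $i$ and all $x,y\in\mathcal S$, the blocks $\xi_i(x)$ and $\xi_i(y)$ have the same last state with probability at least $1/3$.
\end{lem}

From now on we regard an occupancy statistic as a function $F(\xi)$ of the maps. We will need to resample the maps under laws that are close to the product law.

\begin{defi}
Let $\beta=11/10$. A pair of sequences $(\xi,\xi')$ of random maps, adapted to a filtration $(\G_i)_{0\le i\le N}$, is admissible if, for each $i$, the conditional law of $(\xi_i,\xi_i')$ given $\G_{i-1}$ has a density with respect to $\mu_i\otimes\mu_i$ with values in $[1/\beta,\beta]$.
\end{defi}

Given such a pair, let $\xi^i$ be the sequence $\xi$ with $\xi_i$ replaced by $\xi_i'$, and let $\xi^{ij}$ have both coordinates $i$ and $j$ replaced. Set
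\[
\Delta_i=F(\xi)-F(\xi^i)\quad\text{and}\quad \Delta_{ij}=F(\xi)-F(\xi^i)-F(\xi^j)+F(\xi^{ij}).
\]
We write $\esp_i=\esp[\,\cdot\,|\G_i]$ and, for a random sequence $w=(w_i)_{i\le N}$, we write $\|w\|^2=\sum_i\esp w_i^2$.

\begin{pro}\label{pro:key}
There is an absolute constant $C_0\ge10$ such that the following holds with $\Gamma=C_0\tau$. For every occupancy statistic with constant $1$, every admissible pair, and all bounded adapted real sequences $w$ and $z$,
\[
\esp\sum_{i<j}|w_i\,z_j\,\Delta_{ij}|\le\Gamma\,\|w\|\,\|z\|.
\]
\end{pro}

\begin{rem}
There is no pointwise bound of this kind. Take $F=R_n$ for iid letters, with $n\ge3$. If all of the $\xi_i$ give one letter and all of the $\xi_i'$ give another, then $\Delta_{ij}=-1$ for all $i<j$, and the matrix $(\Delta_{ij})$ has norm of order $n$. The proposition rests on the fact that, on average, a letter cannot appear often in the resampled blocks without also appearing in the sample.
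\end{rem}

\section{Finite Sample Bounds}\label{sec:main}

We now give the main results. Their only assumption on the chain is \eqref{eq:mix}.

\begin{theo}\label{th:BE}
There is an absolute constant $C$ such that, if \eqref{eq:mix} holds, then for every $n\ge1$ and every occupancy statistic $F$ with constant $B$,
\[
\kappa(F)\le\frac{CB\tau}{\sigma(F)}.
\]
\end{theo}

\begin{theo}\label{th:Bern}
There is an absolute constant $C$ such that, under the assumptions of Theorem \ref{th:BE},
\[
\log\esp e^{\lambda(F-\esp F)}\le\frac{\lambda^2\sigma(F)^2}{2(1-CB\tau|\lambda|)},\qquad |\lambda|<\frac1{CB\tau}.
\]
Consequently, for all $t>0$,
\[
\prob\{|F-\esp F|\ge t\}\le2\exp\left(-\frac{t^2}{2(\sigma(F)^2+CB\tau t)}\right).
\]
\end{theo}

In Theorem \ref{th:BE}, neither the order of the bound nor the rate of decay in \eqref{eq:second} can be improved.

\begin{pro}\label{pro:sharp}
\begin{itemize}
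\item[(1)] For every integer $m\ge2$ there is a homogeneous chain, satisfying \eqref{eq:mix} with $\tau=3m$, for which $\sigma(R_n)\to\infty$ and $\kappa(R_n)\ge c\min\{1,\tau/\sigma(R_n)\}$ for all $n\ge2$.
\item[(2)] Let $g$ be a positive function with $g(k)\to\infty$ as $k\to\infty$. If the right-hand side of \eqref{eq:second} is multiplied by $g(|V\cap[1,t]|)$, then Theorem \ref{th:BE} fails, even for tosses of a fair coin.
\end{itemize}
\end{pro}

\begin{exm}
For the plug-in entropy on any alphabet, Theorem \ref{th:BE} gives
\[
\kappa(\hat H_n)\le \frac{C\tau(2+\log n)}{n\,\sigma(\hat H_n)}.
\]
No tail condition on the letter frequencies is needed. Note that the centering is at $\esp\hat H_n$, so this says nothing about the bias.
\end{exm}

\begin{exm}
Let $X$ be the lazy random walk on the torus $(\mathbb Z/m\mathbb Z)^d$, started from the uniform law. Fix $d$ and let $m\to\infty$ with $n/m^d\to u\in(0,\infty)$. Here $\tau=O(m^2)$. By Theorems 1.2 and 1.3 of Dey and Kim (2021), $\sigma(R_n)^2\asymp m^d$ for $d\ge5$ and $\sigma(R_n)^2\asymp m^4\log m$ for $d=4$. Hence $\kappa(R_n)=O(m^{2-d/2})$ for $d\ge5$ and $\kappa(R_n)=O((\log m)^{-1/2})$ for $d=4$. The last conclusion would be lost if Theorem \ref{th:BE} had an extra logarithm.
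\end{exm}

\section{Homogeneous Chains}\label{sec:hom}

In this section and the next, we assume that $Q_t=Q$ for all $t$ and that $n\ge2$. The initial distribution is still arbitrary. By \eqref{eq:mix}, the chain has a unique stationary law, and $Q^t(x,\cdot)$ is within $2^{-\lfloor t/\tau\rfloor}$ of it in total variation. Let $\pi_a$ be the stationary probability of letter $a$. Let $p_a$ be the probability that the stationary chain shows $a$ at least once in $\lfloor n/2\rfloor$ observations.

The next result bounds the variance. The lower bound involves only one letter at a time.

\begin{pro}\label{pro:var}
We have $\sigma(R_n)^2\le C\tau\,\esp R_n$. Further, if $F=\sum_ab_a\ind\{L_n(a)>0\}$ with $0\le b_a\le B$, then
\[
\sigma(F)+CB\tau\ge\Big(\sum_{a\in A}b_a^2\,p_a^2(1-p_a)^2\Big)^{1/2}.
\]
\end{pro}

This allows us to remove the variance from Theorem \ref{th:BE}. Define Karlin's counting function and its increment by
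\[
\nu(\e)=\sum_{a\in A}\ind\{\pi_a\ge\e\}\quad\text{and}\quad D_n=\nu\left(\frac1{2n}\right)-\nu\left(\frac1n\right).
\]

\begin{cor}\label{cor:range}
We have
\[
\kappa(R_n)\le C\tau\Big(\sum_{a\in A}p_a^2(1-p_a)^2\Big)^{-1/2}\quad\text{and}\quad\kappa(R_n)\le\frac{C\tau^2}{\sqrt{D_n}}.
\]
\end{cor}

We next consider the stationary occupancy probabilities and Turing's formula,
\[
\bar M_{n,r}=\sum_{a\in A}\pi_a\ind\{L_n(a)=r\}\quad\text{and}\quad \hat M_{n,r}=\frac{(r+1)K_{n,r+1}}{n},\qquad r\ge0.
\]
The variable $\bar M_{n,0}$ is the stationary missing mass. For iid observations, $\bar M_{n,r}$ is the conditional probability that $X_{n+1}$ has already been seen $r$ times. For a general chain these two quantities differ, and we treat only $\bar M_{n,r}$.

\begin{cor}\label{cor:mass}
If $M$ is either $\bar M_{n,r}$ or the error $\bar M_{n,r}-\hat M_{n,r}$, then
\[
\kappa(M)\le\frac{C_r\tau^2\log n}{n\,\sigma(M)}.
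\]
Moreover, $\kappa(\bar M_{n,0})\le C\tau^3(\log n)/\sqrt{D_n}$.
\end{cor}

In the next application both the alphabet and the mixing time may grow with $n$. It concerns the number of words missing from a random text. This statistic is used to test random number generators, and its law was studied by Rahmann and Rivals (2003).

\begin{cor}\label{cor:words}
Consider a text of $n+q-1$ independent symbols, each uniform on a set of size $s\ge2$. Let $F$ be the number of words of length $q$ that do not occur as a string of consecutive symbols. If $1/L\le n/s^q\le L$, then $\kappa(F)\le C_L\,q\,s^{-q/2}$.
\end{cor}

\section{Asymptotics Under Regular Variation}\label{sec:asymp}

We now fix the chain and let $n\to\infty$. The following result extends Karlin's central limit theorem and gives the exact order of the error. The implied constants may depend on the chain.

\begin{theo}\label{th:RV}
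Let $Z$ be a homogeneous chain satisfying \eqref{eq:mix}, with any initial distribution. Assume that $\nu(\e)\sim\e^{-\alpha}\ell(1/\e)$ as $\e\to0$, where $\alpha\in(0,1)$ and $\ell$ is slowly varying. Then
\[
\sigma(R_n)^2\asymp n^\alpha\ell(n),\qquad
\kappa(R_n)\asymp\frac1{\sqrt{n^\alpha\ell(n)}},\qquad
\kappa(\bar M_{n,0})=O\left(\frac{\log n}{\sqrt{n^\alpha\ell(n)}}\right).
\]
\end{theo}

\begin{exm}
In the regime switching model of Grabchak, Kelbert, and Paris (2018), a letter is a pair $(y,k)$, and the probability of moving from $(y',k')$ to $(y,k)$ is $P(y',y)p_{y,k}$. Condition \eqref{eq:mix} holds for this chain whenever it holds for the regime chain $P$, with the same $\tau$. Suppose that $P$ is finite, irreducible, and aperiodic, with stationary law $(\varpi_y)$. Suppose also that the counting functions $\nu_y$ of the laws $(p_{y,k})_{k\ge1}$ satisfy $\e^\alpha\nu_y(\e)/\ell(1/\e)\to C(y)$, where $\alpha\in(0,1)$ and the limits $C(y)$ are finite and not all zero. Then
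\[
\nu(\e)=\sum_y\nu_y(\e/\varpi_y)\sim\e^{-\alpha}\ell(1/\e)\sum_y\varpi_y^\alpha C(y),
\]
and Theorem \ref{th:RV} applies.
\end{exm}

\begin{rem}
If the regimes follow an arbitrary process, then the observations are still independent given the regimes. Theorems \ref{th:BE} and \ref{th:Bern} then hold for the conditional law, with $\tau=1$. We make no unconditional claim for processes that fail \eqref{eq:mix}.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:prelim}}

The first proof uses the simultaneous coupling of Kleinberg and Tardos (2002), in the form with exponential clocks found in Angel and Spinka (2019).

\begin{proof}[Proof of Lemma \ref{lem:maps}]
Let $\xi_1$ be a constant map whose value has the law of $(Z_1,\dots,Z_\tau)$. For $i\ge2$, let $p^x$ be the law of the state at time $i\tau$ when the chain is started from $x$ at time $(i-1)\tau$. Take iid standard exponential variables $(e_z)_{z\in\mathcal S}$ and let $Y(x)$ be the state $z$ that minimizes $e_z/p^x_z$. Then $Y(x)$ has law $p^x$. If $p_z^xp_z^y>0$, conditioning on $e_z$ gives
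\[
\prob\{Y(x)=Y(y)=z\}=\Big(\sum_u\max\Big\{\frac{p^x_u}{p^x_z},\frac{p^y_u}{p^y_z}\Big\}\Big)^{-1}\ge\frac{\min\{p^x_z,p^y_z\}}{\sum_u\max\{p^x_u,p^y_u\}}.
\]
By \eqref{eq:mix}, the sum over $z$ is at least $(1/2)/(3/2)=1/3$. For each $x$, let $\xi_i(x)$ end at $Y(x)$, and draw its other states from the conditional law of the chain given the two endpoints. Use independent randomness for different $i$.
\end{proof}

We next record some simple facts about an admissible pair and a statistic with $B=1$. Set $\rho=3/4$, so that $2\beta/3<\rho$ and $\beta^2\rho<1$. If two $\G_{l-1}$-measurable states are both moved by $\xi_l$, then the conditional probability, given $\G_{l-1}$, that they fail to meet at the end of block $l$ is at most $\rho$.

Let $T_i$ be the least $l\ge i$ such that the paths of $\xi$ and $\xi^i$ agree at time $l\tau$, with $T_i=N$ if there is none. The two paths agree outside blocks $i,\dots,T_i$. We have $\{T_i\ge j\}\in\G_{j-1}$ for $j>i$, and
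\begin{equation}\label{eq:coal}
\prob\{T_i\ge i+k\,|\,\G_i\}\le\rho^{k-1},\qquad k\ge0.
\end{equation}
By \eqref{eq:first}, changing one observation changes $F$ by at most $2$. Hence $|\Delta_i|\le2\tau(T_i-i+1)$. The same argument applies to $F(\xi^i)-F(\xi^{ij})$ for $i<j$, since the two paths involved use the same maps after block $j$. It follows that
\begin{equation}\label{eq:lip}
\esp_i|\Delta_i|\le10\tau\quad\text{and}\quad\esp_j|\Delta_{ij}|\le20\tau,\qquad i<j.
\end{equation}

The proof of Proposition \ref{pro:key} needs two lemmas. The second is a standard martingale inequality of Carleson type, see Garsia (1973). We include its short proof.

\begin{lem}\label{lem:rect}
Let $\phi$ satisfy \eqref{eq:first} and \eqref{eq:second} with $B=1$. Let $I,I'\subset\{1,\dots,t_0\}$ and $J,J'\subset\{t_0+1,\dots,n\}$, and set $u=|I\triangle I'|$ and $v=|J\triangle J'|$. Then
\[
|\phi(I\cup J)-\phi(I'\cup J)-\phi(I\cup J')+\phi(I'\cup J')|\le\frac{7uv}{|I|+u+v}.
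\]
\end{lem}

\begin{proof}
By \eqref{eq:first}, the left-hand side is at most $2u$ and at most $2v$. Pass from $I$ to $I'$, and from $J$ to $J'$, one point at a time. This writes the difference as a sum of $uv$ terms of the form \eqref{eq:second}, each with $t>t_0$ and $V\supset I\cap I'$. The left-hand side is therefore at most $uv/m$, where $m=\max\{u/2,v/2,1+|I\cap I'|\}$. Finally, $|I|+u+v\le|I\cap I'|+2u+v\le7m$.
\end{proof}

\begin{lem}\label{lem:carl}
Let $(u_i)$ and $(w_i)$ be finite sequences of bounded nonnegative variables, adapted to a filtration $(\mathcal H_i)$. If $\esp[\sum_{i\ge t}u_i\,|\,\mathcal H_t]\le m$ for all $t$ and some constant $m$, then
\[
\esp\Big(\sum_iw_iu_i\Big)^2\le4m\,\esp\sum_iw_i^2u_i.
\]
\end{lem}

\begin{proof}
Let $Y_t=\sum_{i\le t}w_iu_i$ and let $Y$ be the full sum. Since $(Y_t)$ is adapted and nondecreasing,
\[
\esp\sum_iu_iY_i^2=\esp\sum_t(Y_t^2-Y_{t-1}^2)\sum_{i\ge t}u_i\le m\,\esp Y^2.
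\]
As $Y^2\le2\sum_iw_iu_iY_i$, the Cauchy--Schwarz inequality gives $\esp Y^2\le2(\esp\sum_iw_i^2u_i)^{1/2}(m\,\esp Y^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:key}]
We may assume that $w,z\ge0$. Write the left-hand side as $E_1+E_2$, where $E_1$ collects the terms with $T_i\ge j$ and $E_2$ those with $T_i<j$. By \eqref{eq:lip}, \eqref{eq:coal}, and the Cauchy--Schwarz inequality,
\[
E_1\le20\tau\sum_{k\ge1}\sum_{i\le N-k}\esp\big[w_i\ind\{T_i\ge i+k\}z_{i+k}\big]\le20\tau\sum_{k\ge1}\rho^{(k-1)/2}\|w\|\|z\|.
\]
It remains to bound $E_2$.

\emph{Step 1: separation of the letters.} Fix a letter $a$, which we often omit from the notation. Let $s_l$ and $s_l^i$ be the numbers of times $t\le n$ in block $l$ at which the paths of $\xi$ and $\xi^i$, respectively, show $a$. Let $S_l=s_1+\dots+s_l$. For integers $k,p\ge0$, set
\[
u_{i,k}=(s_{i+k}+s^i_{i+k})\ind\{T_i\ge i+k\},\qquad
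u_{i,k,p}=u_{i,k}\ind\{2^p\le S_{i-1}+u_{i,k}<2^{p+1}\},
\]
with $u_{i,k}=0$ when $i+k>N$. For $i+k\le N$ these variables are $\G_{i+k}$-measurable. We have
\begin{equation}\label{eq:total}
\sum_pu_{i,k,p}=u_{i,k}\quad\text{and}\quad\sum_au_{i,k}(a)\le2\tau\ind\{T_i\ge i+k\}.
\end{equation}

On the event $\{T_i<j\}$, the paths of $\xi,\xi^i,\xi^j,\xi^{ij}$ are all in the same state at time $t_0=(j-1)\tau$. Their sets $V_a$ therefore have the form $I\cup J$, $I'\cup J$, $I\cup J'$, $I'\cup J'$, as in Lemma \ref{lem:rect}, with
\[
|I|=S_{j-1},\qquad|I\triangle I'|\le\sum_ku_{i,k},\qquad|J\triangle J'|\le\sum_lu_{j,l}.
\]
The bound in that lemma is nondecreasing in $u$ and $v$, and $S_{j-1}\ge S_{i-1}$. Hence the contribution of $a$ to $|\Delta_{ij}|$ is at most
\[
7\sum_{k,l}\frac{u_{i,k}u_{j,l}}{S_{j-1}+u_{i,k}+u_{j,l}}\le7\sum_{k,l}\sum_{p,q}2^{-\max\{p,q\}}u_{i,k,p}u_{j,l,q}.
\]
Dropping the restrictions on $i$ and $j$, we obtain
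\begin{equation}\label{eq:E2}
E_2\le7\sum_{k,l}\sum_a\sum_{p,q}2^{-\max\{p,q\}}\Big\|\sum_iw_iu_{i,k,p}(a)\Big\|_2\Big\|\sum_jz_ju_{j,l,q}(a)\Big\|_2.
\end{equation}

\emph{Step 2: one letter at one scale.} Fix $a,k,p$ and let $M=2^{p+1}$. In this step $i$ and $t$ range over $1,\dots,N-k$. We claim that
\begin{equation}\label{eq:carl}
\esp_{t+k}\sum_{i\ge t}u_{i,k,p}\le5(k+1)\beta^{2k+2}M.
\end{equation}
Each term is at most $M$, so the terms with $i\le t+k$ contribute at most $(k+1)M$. For the other terms we use
\[
u_{i,k,p}\le\ind\{S_{i-1}<M\}\big(\min\{s_{i+k},M\}+\min\{s^i_{i+k},M\}\big).
\]
Given $\G_{i-1}$, both $(\xi_i,\xi_{i+1},\dots,\xi_{i+k})$ and $(\xi_i',\xi_{i+1},\dots,\xi_{i+k})$ have densities in $[\beta^{-k-1},\beta^{k+1}]$ with respect to $\mu_i\otimes\dots\otimes\mu_{i+k}$. Therefore
\[
\esp_{i-1}\min\{s^i_{i+k},M\}\le\beta^{2k+2}\,\esp_{i-1}\min\{s_{i+k},M\}.
\]
Since $\G_{t+k}\subset\G_{i-1}$ for $i>t+k$, these terms contribute at most
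\[
2\beta^{2k+2}\,\esp_{t+k}\sum_i\ind\{S_{i-1}<M\}\min\{s_{i+k},M\}.
\]
If $i^*$ is the last index with $S_{i^*-1}<M$, then the last sum is at most $S_{i^*-1}+(k+1)M\le(k+2)M$. This proves \eqref{eq:carl}. Lemma \ref{lem:carl}, with $\mathcal H_i=\G_{i+k}$, now gives
\begin{equation}\label{eq:scale}
\Big\|\sum_iw_iu_{i,k,p}(a)\Big\|_2\le C\sqrt{k+1}\,\beta^k\,2^{p/2}\,\omega_w(a,k,p),
\end{equation}
where $\omega_w(a,k,p)^2=\esp\sum_iw_i^2u_{i,k,p}(a)$.

\emph{Step 3: summation.} As $w_i$ is $\G_i$-measurable, \eqref{eq:total} and \eqref{eq:coal} give
\[
\sum_{a,p}\omega_w(a,k,p)^2\le2\tau\rho^{k-1}\|w\|^2.
\]
The same bounds hold for $z$. When \eqref{eq:scale} is inserted into \eqref{eq:E2}, the powers of $2$ combine to $2^{-|p-q|/2}$. This symmetric matrix has bounded row sums, so it is bounded on $\ell^2$. Using this fact, and then the Cauchy--Schwarz inequality in $a$, we get
\[
E_2\le C\tau\|w\|\|z\|\Big(\sum_{k\ge0}\sqrt{k+1}\,\beta^k\rho^{k/2}\Big)^2.
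\]
The series converges because $\beta^2\rho<1$.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

In the proofs of the two theorems we may assume that $B=1$ and that $\sigma=\sigma(F)>0$. Let $\mu=\mu_1\otimes\dots\otimes\mu_N$, and let
\[
d_i(x_{\le i})=\int F(x)\,\mu_{i+1}(\rd x_{i+1})\cdots\mu_N(\rd x_N)-\int F(x)\,\mu_i(\rd x_i)\cdots\mu_N(\rd x_N)
\]
be the martingale differences of $F$ under $\mu$. Thus $\sum_i\int d_i^2\,\rd\mu=\sigma^2$.

Step 1 of the next proof follows the resampling form of Stein's method of Chatterjee (2008), see also Chen and R\"ollin (2010) and Lachi\`eze-Rey and Peccati (2017). Its monotonicity argument is that of Shao and Zhang (2019). The idea of controlling the resulting variances by an operator norm of the Hessian comes from Chatterjee (2009). Here we test the Hessian only against adapted sequences, and this yields bounds in terms of $\sigma$ itself.

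\begin{proof}[Proof of Theorem \ref{th:BE}]
Let $\xi$ and $\xi'$ be independent with law $\mu$, and let $(\G_i)$ be their natural filtration. This pair is admissible. Set
\[
\delta_i=\esp_i\Delta_i=d_i(\xi_{<i},\xi_i)-d_i(\xi_{<i},\xi_i').
\]
Then $\|\delta\|^2=2\sigma^2$, and $|\delta_i|\le\Gamma$ by \eqref{eq:lip}. Exchanging $\xi_i$ and $\xi_i'$ preserves the joint law, changes the signs of $\delta_i$ and $\Delta_i$, and exchanges $F$ with $F-\Delta_i$. Define
\[
\Theta=\frac12\sum_i\delta_i\Delta_i\quad\text{and}\quad\Theta^*=\sum_i|\delta_i|\Delta_i.
\]

\emph{Step 1.} We show that
\begin{equation}\label{eq:stein}
\kappa(F)\le\sigma^{-2}\big(\esp|\Theta-\sigma^2|+2\esp|\Theta^*|\big).
\end{equation}
This inequality is invariant under scaling, so in this step we take $\sigma=1$. Let $W=F-\esp F$, fix $x$, and let $g$ be the bounded solution of $g'(y)-yg(y)=\ind\{y\le x\}-\Phi(x)$. By Lemma 2.3 of Chen, Goldstein, and Shao (2011), we have $|g'|\le1$, and $yg(y)$ is nondecreasing and bounded by $1$ in absolute value. Since $\esp[\delta_i|\xi]=d_i(\xi_{\le i})$, the exchange symmetry gives
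\[
\esp[Wg(W)]=\sum_i\esp[\delta_ig(W)]=\frac12\sum_i\esp\big[\delta_i(g(W)-g(W-\Delta_i))\big].
\]
Therefore
\[
\prob\{W\le x\}-\Phi(x)=\esp[g'(W)(1-\Theta)]+\frac12\sum_i\esp\Big[\delta_i\int_0^{\Delta_i}\big(g'(W)-g'(W-s)\big)\rd s\Big].
\]
Up to a constant, $g'$ is the difference of $yg(y)$ and $\ind\{y>x\}$. If $\eta$ is either of these two nondecreasing functions, then, for either sign of $\Delta_i$,
\[
0\le\int_0^{\Delta_i}\big(\eta(W)-\eta(W-s)\big)\rd s\le\Delta_i\big(\eta(W)-\eta(W-\Delta_i)\big).
\]
By the exchange symmetry, the contribution of $\eta$ is at most, in absolute value,
\[
\frac12\sum_i\esp\big[|\delta_i|\Delta_i(\eta(W)-\eta(W-\Delta_i))\big]=\esp[\eta(W)\Theta^*]\le\esp|\Theta^*|.
\]
This proves \eqref{eq:stein}.

\emph{Step 2.} For a bounded adapted sequence $w$, let $G(w)=\sum_iw_i(\Delta_i-\delta_i)$. This is the sum over $j$ of the martingale differences
\[
G_j=\sum_{i<j}w_i(\esp_j\Delta_i-\esp_{j-1}\Delta_i)=\sum_{i<j}w_i\,\esp[\Delta_{ij}\,|\,\G_{j-1},\xi_j].
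\]
Applying Proposition \ref{pro:key} with $z_j=G_j$, we get
\[
\|G(w)\|_2^2=\sum_j\esp G_j^2=\esp\sum_{i<j}w_iG_j\Delta_{ij}\le\Gamma\|w\|\,\|G(w)\|_2.
\]
Hence $\|G(w)\|_2\le\Gamma\|w\|$.

\emph{Step 3.} Let $\Sigma=\sum_i\delta_i^2$ and $v_i=\esp_i\sum_{j>i}\delta_j^2$. Then
\[
\Sigma-2\sigma^2=\sum_i(\delta_i^2-\esp_{i-1}\delta_i^2)+\sum_i(v_i-\esp_{i-1}v_i),
\]
and both sums consist of martingale differences. The first has $L^2$ norm at most $\Gamma\|\delta\|$. For the second, note that $v_i$ is a function of $\xi_{\le i}$ alone, and set $y_i=v_i(\xi_{<i},\xi_i)-v_i(\xi_{<i},\xi_i')$. This variable is symmetric, so the squared $L^2$ norm of the second sum is $\frac12\|y\|^2=\|y_+\|^2$. For $j>i$, replacing $\xi_i$ by $\xi_i'$ turns $\delta_j$ into $\delta_j-\esp_j\Delta_{ij}$. Thus
\[
y_i=\esp_i\sum_{j>i}\big(\delta_j^2-(\delta_j-\esp_j\Delta_{ij})^2\big)\le2\,\esp_i\sum_{j>i}\delta_j\Delta_{ij}.
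\]
Multiplying by $(y_i)_+$, summing, and using Proposition \ref{pro:key} gives $\|y_+\|^2\le2\Gamma\|y_+\|\|\delta\|$. We conclude that $\|\Sigma-2\sigma^2\|_2\le3\Gamma\|\delta\|$.

\emph{Step 4.} Since $2\Theta=\Sigma+G(\delta)$, Steps 2 and 3 give $\|\Theta-\sigma^2\|_2\le2\Gamma\|\delta\|$. Further, $\Theta^*=\sum_i|\delta_i|\delta_i+G(|\delta|)$, and the variables $|\delta_i|\delta_i$ are martingale differences by symmetry. Hence $\|\Theta^*\|_2\le2\Gamma\|\delta\|$. Now \eqref{eq:stein} gives $\kappa(F)\le6\sqrt2\,\Gamma/\sigma$.
\end{proof}

The next proof couples a tilted measure with $\mu$ one coordinate at a time, as in the transportation method of Marton (1996). We interpolate along the coupling and expand to second order. The first order term produces the true variance, and Proposition \ref{pro:key} controls the remainder.

\begin{proof}[Proof of Theorem \ref{th:Bern}]
Since $-F$ is also an occupancy statistic, it suffices to treat $0<\lambda\le c/\tau$ for a small absolute constant $c$. Let $\mu^\lambda$ be the probability measure proportional to $e^{\lambda F}\mu$. Let $e_i(x_{\le i})$ be the integral of $e^{\lambda F}$ over $x_{>i}$ under $\mu$. Under $\mu^\lambda$, the conditional density of the $i$th coordinate given the earlier ones, with respect to $\mu_i$, is $f_i=e_i/e_{i-1}$.

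\emph{Step 1.} We show that
\begin{equation}\label{eq:dens}
1/\gamma\le f_i\le\gamma,\quad\text{where }\gamma=1+C_1\lambda\tau\le\beta
\end{equation}
and $C_1$ is an absolute constant. We use backward induction on $i$. For any $x_{<i}$ and any maps $x,y$, we have
\[
\frac{e_i(x_{<i},y)}{e_i(x_{<i},x)}=\esp\exp\big(\lambda F(x_{<i},y,\zeta_{>i})-\lambda F(x_{<i},x,\zeta_{>i})\big),
\]
where $\zeta_{>i}$ has its conditional law under $\mu^\lambda$ given the first $i$ coordinates $(x_{<i},x)$. Let $J$ be the number of blocks on which the two paths differ. Since $f_j\le\beta$ for $j>i$, the argument for \eqref{eq:coal} gives $\prob\{J>k\}\le\rho^{k-1}$. The ratio is thus at most $\esp e^{2\lambda\tau J}\le1+C_1\lambda\tau$, and this is at most $\beta$ when $c$ is small. As $f_i$ integrates to $1$ in its last argument, \eqref{eq:dens} follows.

\emph{Step 2.} Take independent $\zeta\sim\mu^\lambda$, $\zeta'\sim\mu$, and uniform variables $U_1,\dots,U_N$ on $(0,1)$. Let $\G_i$ be generated by $(\zeta_l,\zeta_l',U_l)_{l\le i}$. Write $f_i(x)$ for $f_i(\zeta_{<i},x)$, and set
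\[
w_i=\frac{(f_i(\zeta_i)-f_i(\zeta_i'))_+}{f_i(\zeta_i)}\in[0,1],\qquad\chi=\sum_i\esp\int(f_i-1)^2\,\rd\mu_i.
\]
By \eqref{eq:dens},
\[
\|w\|^2=\sum_i\esp\iint\frac{(f_i(x)-f_i(y))_+^2}{f_i(x)}\,\mu_i(\rd x)\mu_i(\rd y)\le\gamma\chi.
\]
For $\theta\in[0,1]$, let $(\xi_i(\theta),\xi_i'(\theta))$ equal $(\zeta_i',\zeta_i)$ if $U_i\le\theta w_i$, and $(\zeta_i,\zeta_i')$ otherwise. Given $\G_{i-1}$, the density of this pair at $(x,y)$ is
\[
f_i(x)-\theta(f_i(x)-f_i(y))_++\theta(f_i(y)-f_i(x))_+=(1-\theta)f_i(x)+\theta f_i(y).
\]
Hence $(\xi(\theta),\xi'(\theta))$ is admissible for every $\theta$. Moreover, $\xi(0)\sim\mu^\lambda$, while $\xi_i(1)$ has law $\mu_i$ given $\G_{i-1}$. In particular, $\xi(1)\sim\mu$.

\emph{Step 3.} Let $m(\theta)=\esp F(\xi(\theta))$. Given $(\zeta,\zeta')$, the exchanges occur independently with probabilities $\theta w_i$, and the conditional mean of $F(\xi(\theta))$ is affine in each of these probabilities. Thus $m$ is a polynomial, and
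\[
m'(\theta)=-\sum_i\esp[w_i\nabla_i],\qquad|m''(\theta)|\le2\,\esp\sum_{i<j}w_iw_j|\Delta_{ij}|.
\]
Here $\nabla_i=F(\xi_{<i}(\theta),\zeta_i,\xi_{>i}(\theta))-F(\xi_{<i}(\theta),\zeta_i',\xi_{>i}(\theta))$, and $\Delta_{ij}$ refers to the pair $(\xi(\theta),\xi'(\theta))$. Proposition \ref{pro:key} gives $|m''(\theta)|\le2\Gamma\gamma\chi$.

Now take $\theta=1$ and write $d_i(x)$ for $d_i(\xi_{<i}(1),x)$. Given $\G_i$, the sequence $\xi_{>i}(1)$ has the product law, so $\esp_i\nabla_i=d_i(\zeta_i)-d_i(\zeta_i')$. It follows that
\[
\esp_{i-1}[w_i\nabla_i]=\iint(f_i(x)-f_i(y))_+(d_i(x)-d_i(y))\,\mu_i(\rd x)\mu_i(\rd y)=\int(f_i-1)d_i\,\rd\mu_i,
\]
where the last equality is obtained by symmetrizing in $x$ and $y$. Since $\xi(1)\sim\mu$, the Cauchy--Schwarz inequality gives $-m'(1)\le\sigma\sqrt\chi$. Taylor's formula at $\theta=1$ then yields
\[
m(0)-m(1)\le\sigma\sqrt\chi+\Gamma\gamma\chi.
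\]

\emph{Step 4.} For $0<x\le\gamma$ we have $x\log x-(x-1)\ge(x-1)^2/(2\gamma)$. So the relative entropy of $\mu^\lambda$ with respect to $\mu$ satisfies
\[
H=\sum_i\esp\int f_i\log f_i\,\rd\mu_i\ge\frac{\chi}{2\gamma}.
\]
We also have $H=\lambda m(0)-\log\int e^{\lambda F}\rd\mu$ and $m(1)=\int F\,\rd\mu$. Hence, for a large absolute constant $C\ge1/c$ and all $0<\lambda<1/(C\tau)$,
\begin{align*}
\log\int e^{\lambda(F-m(1))}\,\rd\mu&=\lambda(m(0)-m(1))-H\\
&\le\lambda\sigma\sqrt\chi-\frac\chi2(1-C\lambda\tau)\le\frac{\lambda^2\sigma^2}{2(1-C\lambda\tau)}.
\end{align*}
The tail bound follows from Markov's inequality with $\lambda=t/(\sigma^2+C\tau t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:sharp}]
(1) Let $\mathcal S=A$ consist of a state $o$ and the pairs $(y,j)$ with $y\ge1$ and $1\le j\le m$, and let $\psi$ be the identity. The chain starts at $o$. From $o$ it stays put with probability $1-1/m$. Otherwise it moves to $(y,1)$, where $y$ is drawn with probability proportional to $y^{-2}$. It then runs through $(y,2),\dots,(y,m)$ and returns to $o$.

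For every $x$ we have $Q^m(x,o)\ge(1-1/m)^m\ge1/4$. As $(3/4)^3<1/2$, condition \eqref{eq:mix} holds with $\tau=3m$. Similarly, $\prob\{Z_n=o\}\ge1/4$ for all $n$, and on this event $R_n\in1+m\mathbb Z$. Let $\sigma=\sigma(R_n)$. By Chebyshev's inequality, the points of $1+m\mathbb Z$ within $3\sigma$ of $\esp R_n$ carry mass at least $1/4-1/9$. There are at most $1+6\sigma/m$ such points, and $\kappa(R_n)$ is at least half of the largest atom. This gives the lower bound. The stationary probability of $(y,j)$ is proportional to $y^{-2}$, so $\sigma\to\infty$ by Theorem \ref{th:RV}, whose proof does not use the present proposition.

(2) Let $Y$ be the number of heads in $n$ tosses, and let $\eta$ be a nonzero smooth function supported in $[-1,1]$. Take $F=b_n\eta((Y-n/2)/\sqrt n)$. The first differences are $O(b_n/\sqrt n)$ and the second differences are $O(b_n/n)$. Since $n\min_{k\le n}g(k)/(1+k)\to\infty$, the weakened conditions hold with $B=1$ for large $n$, provided that $b_n\to\infty$ slowly enough. By the de Moivre--Laplace theorem, $\sigma(F)\asymp b_n\to\infty$, while $\prob\{F=0\}\ge0.3$ for large $n$. Hence $\kappa(F)\ge0.15$.
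\end{proof}

\subsection{Proofs for Sections \ref{sec:hom} and \ref{sec:asymp}}

\begin{proof}[Proof of Proposition \ref{pro:var}]
For the upper bound, take $F=R_n$ and use the notation from the proof of Theorem \ref{th:BE}. Let $r_l\le\tau$ be the number of letters whose first appearance in the sample is in block $l$, so that $\sum_lr_l=R_n$. A letter that appears for $\xi$ but not for $\xi^i$ first appears in one of the blocks $i,\dots,T_i$. Hence $\Delta_i\le\sum_{k\ge0}r_{i+k}\ind\{T_i\ge i+k\}$. By \eqref{eq:coal} and the Cauchy--Schwarz inequality, $(\delta_i)_+\le\sum_k\rho^{(k-1)/2}(\esp_ir_{i+k}^2)^{1/2}$. Thus
\[
\sigma(R_n)=\|\delta_+\|\le C\Big(\sum_l\esp r_l^2\Big)^{1/2}\le C(\tau\,\esp R_n)^{1/2}.
\]

For the lower bound, let $h=\lfloor n/2\rfloor$. A run of length $h$ with any initial law can be coupled with a stationary run so that they differ at more than $k\tau$ times with probability at most $2^{-k}$, for every $k$. To do so, use a maximal coupling every $\tau$ steps and keep the runs together once they meet. Apply this first to $Z_1,\dots,Z_h$ and then, conditionally on everything constructed so far, to $Z_{h+1},\dots,Z_{2h}$. This gives two stationary runs $Y$ and $Y'$. They are independent, because the conditional law of $Y'$ does not depend on the conditioning.

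Let $J_a$ and $J_a'$ be the indicators that $Y$ and $Y'$ show the letter $a$, and set $\tilde F=\sum_ab_a(J_a+J_a'-J_aJ_a')$. Then $\|F-\tilde F\|_2\le CB\tau$. The variable
\[
\tilde F-\esp[\tilde F|Y]-\esp[\tilde F|Y']+\esp\tilde F=-\sum_ab_a(J_a-p_a)(J_a'-p_a)
\]
is an orthogonal projection of $\tilde F-\esp\tilde F$. All sums converge absolutely, since $\sum_aJ_a\le h$. As $Y$ and $Y'$ are iid,
\[
\sigma(\tilde F)^2\ge\sum_{a,a'}b_ab_{a'}\operatorname{Cov}(J_a,J_{a'})^2\ge\sum_ab_a^2p_a^2(1-p_a)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:range}]
Since $\kappa\le1$, Theorem \ref{th:BE} gives $\kappa(R_n)\le C\tau/(\sigma(R_n)+\tau)$. The first bound now follows from Proposition \ref{pro:var}.

For the stationary chain, the covariance of $\ind\{X_s=a\}$ and $\ind\{X_{s+t}=a\}$ is at most $\pi_a2^{-\lfloor t/\tau\rfloor}$. Thus $\operatorname{Var}L_h(a)\le4\tau h\pi_a$ for every $h\ge1$. The second moment method gives, still for the stationary chain,
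\begin{equation}\label{eq:hit}
\prob\{L_h(a)>0\}\ge\frac{h\pi_a}{4\tau+h\pi_a}.
\end{equation}
Take $h=\lfloor n/2\rfloor$. Each of the $D_n$ letters with $1/(2n)\le\pi_a<1/n$ has $1/6\le h\pi_a\le1/2$, and so $1/(25\tau)\le p_a\le1/2$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mass}]
Let $\pi_a>0$. After $\tau$ steps the chain is within $1/2$ of stationarity in total variation. By \eqref{eq:hit}, from any state it therefore shows $a$ within the next $\tau+\lceil12\tau/\pi_a\rceil\le14\tau/\pi_a$ steps with probability at least $3/4-1/2=1/4$. Splitting the sample into $r+1$ stretches, we get
\[
\prob\{L_n(a)\le r\}\le(r+1)(3/4)^{\lfloor(n-1)\pi_a/(14(r+1)\tau)\rfloor}.
\]
This is at most $n^{-3}$ whenever $n\pi_a>B_n$, where $B_n=C_r\tau\log n\ge1$ with $C_r$ large. There are at most $n$ such letters.

Let $F=nM$, and obtain $F^*$ by deleting these letters from the sum that defines $\bar M_{n,r}$. Then $F^*$ is an occupancy statistic with constant $2(r+1)(B_n+r+1)$. We have $\prob\{F\ne F^*\}\le n^{-2}$ and $|F-F^*|\le n$, so that $\|F-F^*\|_2\le1$. The means of $F$ and $F^*$ thus differ by at most $1$, and so do their standard deviations. We may assume that $\sigma(F)\ge2$, since otherwise the first claim is trivial. Comparing the two normal laws, we find
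\[
\kappa(F)\le\kappa(F^*)+n^{-2}+C/\sigma(F).
\]
As $\sigma(F)\le n$, Theorem \ref{th:BE} gives the first claim.

Now let $M=\bar M_{n,0}$. The first claim and $\kappa\le1$ give $\kappa(F)\le CB_n\tau/(\sigma(F)+B_n\tau)$. Up to a constant, $-F^*$ has the form in Proposition \ref{pro:var}, with $b_a=n\pi_a\ind\{n\pi_a\le B_n\}$. The $D_n$ letters used in the previous proof have $b_a\ge1/2$. Hence $\sigma(F)+B_n\tau\ge c\sqrt{D_n}/\tau$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:words}]
Let $X_t=Z_t$ be the word of length $q$ that starts at position $t$. This chain is stationary, with $\pi_a=s^{-q}$ and $\tau=q$, and $F=s^q-R_n$. We may assume that $qs^{-q}$ is small in terms of $L$, since otherwise the claim is trivial. By Corollary \ref{cor:range}, it suffices to bound $p_a$ and $1-p_a$ from below in terms of $L$.

Let $h=\lfloor n/2\rfloor$. We have $\prob\{X_{1+t}=a\,|\,X_1=a\}\le s^{-t}$ for $t<q$, and words at distance at least $q$ are independent. Hence $\operatorname{Var}L_h(a)\le3h\pi_a$, and the second moment method gives $p_a\ge1/(9L+1)$. Next, cut $\{1,\dots,h\}$ into at most $k=\lceil2L\rceil$ intervals of length at most $s^q/2$, and discard the last $q$ positions of each. The remaining pieces are independent, and each avoids $a$ with probability at least $1/2$. Thus $1-p_a\ge2^{-k}-kqs^{-q}\ge2^{-k-1}$.
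\end{proof}

\begin{proof}[Proof of Theorem \ref{th:RV}]
We have $D_n\sim(2^\alpha-1)n^\alpha\ell(n)$, so the upper bounds on $\kappa$ follow from Corollaries \ref{cor:range} and \ref{cor:mass}. Proposition \ref{pro:var} and the estimates of $p_a$ that follow \eqref{eq:hit} give $\sigma(R_n)\ge c\sqrt{D_n}/\tau-C\tau$. In the other direction, $R_n\le\nu(1/n)+\sum_{t\le n}\ind\{\pi_{X_t}<1/n\}$. By Karamata's theorem,
\[
\esp R_n\le2\tau+\sum_a\min\{1,n\pi_a\}=2\tau+n\int_0^{1/n}\nu(u)\,\rd u\sim\frac{n^\alpha\ell(n)}{1-\alpha}.
\]
With Proposition \ref{pro:var}, this shows that $\sigma(R_n)^2\asymp n^\alpha\ell(n)$. Finally, $R_n$ is integer valued, so by Chebyshev's inequality it has an atom of mass at least $c/(1+\sigma(R_n))$. This gives the lower bound on $\kappa(R_n)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
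\item Ben-Hamou, A., Boucheron, S., and Ohannessian, M. I. (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. \emph{Bernoulli} 23, 249--287.
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.
\item Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Chen, L. H. Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.
\item Dey, P. and Kim, D. (2021). Fluctuation results for size of the vacant set for random walks on discrete torus. arXiv:2108.06450.
\item Dolgopyat, D. and Hafouta, Y. (2023). A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. \emph{Probab. Theory Related Fields} 186, 439--476.
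\item Dutko, M. (1989). Central limit theorems for infinite urn models. \emph{Ann. Probab.} 17, 1255--1263.
\item Englund, G. (1981). A remainder term estimate for the normal approximation in classical occupancy. \emph{Ann. Probab.} 9, 684--692.
\item Esty, W. W. (1983). A normal limit law for a nonparametric estimator of the coverage of a random sample. \emph{Ann. Statist.} 11, 905--912.
\item Garsia, A. M. (1973). \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin.
\item Grabchak, M., Kelbert, M., and Paris, Q. (2018). On the occupancy problem for a regime switching model. arXiv:1812.10147.
\item Houdr\'e, C. and Kerchev, G. (2020). Normal approximation for functions of hidden Markov models. arXiv:1912.12480.
\item Hwang, H.-K. and Janson, S. (2008). Local limit theorems for finite and infinite urn models. \emph{Ann. Probab.} 36, 992--1022.
\item Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17, 373--401.
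\item Kleinberg, J. and Tardos, \'E. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 616--639.
\item Lachi\`eze-Rey, R. and Peccati, G. (2017). New Berry--Esseen bounds for functionals of binomial point processes. \emph{Ann. Appl. Probab.} 27, 1992--2031.
\item Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 857--866.
\item Maurer, A. (2019). A Bernstein-type inequality for functions of bounded interaction. \emph{Bernoulli} 25, 1451--1471.
\item Pananjady, A., Muthukumar, V., and Thangaraj, A. (2024). Just Wing It: near-optimal estimation of missing mass in a Markovian sequence. arXiv:2404.05819.
\item Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20, no.\ 79.
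\item Rahmann, S. and Rivals, E. (2003). On the distribution of the number of missing words in random texts. \emph{Combin. Probab. Comput.} 12, 73--87.
\item Shao, Q.-M. and Zhang, Z.-S. (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47, 61--108.
\item Skorski, M. (2020). Missing mass concentration for Markov chains. arXiv:2001.03603.
\item Yu, Z. and Miao, Y. (2026). Berry--Esseen bounds for estimators of entropy and diversity indices on countable alphabets. arXiv:2604.11489.
\item Zhang, C.-H. and Zhang, Z. (2009). Asymptotic normality of a nonparametric estimator of sample coverage. \emph{Ann. Statist.} 37, 2582--2595.
\end{list}}

\end{document}
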